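# A Short Convergence Proof for Distributed Optimization with the Communication Efficient Regularizer

Claude

*Autonomous unpublished manuscript*

Zhao et al. obtained an $O(1/\sqrt T)$ rate for a parameter server method whose workers take steps regularized by a squared $\ell_1$ norm. Their analysis pays for the error of a mirror step with the progress of the regularized step. We give a shorter, self-contained proof that needs no such progress. Convexity pays for the mirror step, and three Euclidean inequalities add up to the result. The proof recovers their bound with a noise term that is $d$ times smaller. It also allows independent step sizes and inexact local updates.

Additional Key Words and Phrases: Distributed optimization, communication efficiency, mirror descent, convergence rate.

## 1 INTRODUCTION

Training a model such as ridge or logistic regression amounts to solving the convex problem

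$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\mathbb E_a F(x;a), \tag{1}$$

where $a$ is a random instance. In a parameter server system, $W$ workers compute updates from stochastic gradients, and a server averages them. Transmitting these updates can dominate the running time.

Zhao et al. [1] introduced the communication efficient regularizer (CER) to shorten the messages. In each round, a worker does the following.

1. It samples a gradient at the midpoint of the server's parameter and a private parameter.
2. It sends the result of a CER step, which favors updates with equal neighboring entries.
3. It moves the private parameter by a $p$-norm mirror step.

Their main theorem bounds the error after $T$ rounds by $O(1/\sqrt T)$. Its proof uses four lemmas: a three-point inequality, the strong convexity of $\frac12\|\cdot\|_p^2$ in $\ell_p$, a comparison of $\ell_p$ with $\ell_1$, and a progress bound for the CER step. An auxiliary point and a relation between the two step sizes then match the mirror error with that progress.

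**Our observation is that the two steps need not be compared.** The squared gradient in the mirror error is canceled by evaluating a tangent plane of $f$ at a shifted minimizer. The CER step only has to avoid increasing $f$ by more than a noise term. The contributions are as follows.

- We prove [1, Theorem 1] from three inequalities and one Hessian computation. None of the four lemmas is used.
- The same proof gives smaller constants under weaker assumptions, for a wider range of step sizes.
- The pseudocode of [1] differs from the method analyzed there in two centers. We prove the theorem for the analyzed method, and show that it is false if either or both printed centers are used.

Section 2 discusses earlier analyses, and Section 3 specifies the method. Section 4 states the rate, and Section 5 concludes. The proofs follow the conclusion.

## 2 RELATED WORK

Two lines of work are closest to ours.

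### 2.1 Analyses by linear coupling

[2] introduces linear coupling, in which the progress of a gradient step offsets the error of a mirror step. [3] applies it to a squared $\ell_1$ step with stochastic gradients, and [1] applies it to the CER step. The shortest form of this argument known to us is the unconstrained one in [2, Section 3]. Adapted to the present method, it still needs strong convexity in $\ell_p$, a progress bound, and a comparison of the two non-Euclidean norms that ties the step sizes together. Our proof replaces the first of these by a weaker Euclidean estimate, which we prove directly, and drops the other two.

### 2.2 Analyses by iterate averaging

[4] studies the stochastic heavy ball method as a moving average of iterates. [5] and [6] convert regret bounds into guarantees for averaged iterates, and [5] sharpens the conversion by retaining the slack in the convexity inequality. We use that slack too. In those methods the output is an average of the auxiliary iterates, whereas here it also contains the nonlinear CER steps.

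Our individual tools are classical. Inequality (10) below combines convexity with the inequality of [7, Theorem 2.1.5], and we derive it in place. The Hessian computation follows the analysis of $p$-norm algorithms in [8], and the summation over decreasing step sizes follows [9]. One counterexample adapts an idea used for sign descent in [10]. What we add is the observation that these tools make the coupling estimate of [1] unnecessary.

## 3 THE METHOD WITH THE COMMUNICATION EFFICIENT REGULARIZER

We fix the notation and then state the update rules.

### 3.1 Notations

- $\|\cdot\|$ is the Euclidean norm, and $x^i$ is the $i$-th entry of a vector $x$.
- $Q\in\mathbb R^{d\times d}$ has $1$ on the diagonal, $-1$ on the superdiagonal, and $0$ elsewhere. Its smallest singular value is $\sigma>0$, and its induced $\ell_1$ norm is $\|Q\|_1$. Its first column shows that $\sigma\le1\le\|Q\|_1$.
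- $1<p\le2$, and $q=p/(p-1)\ge2$ is the dual exponent.
- $\phi=\frac12\|\cdot\|_p^2$ and $B_p(u,z)=\phi(u)-\phi(z)-\langle\nabla\phi(z),u-z\rangle\ge0$.
- $\psi=\frac12\|\cdot\|_q^2$. Thus $\nabla\psi(\theta)^i=\operatorname{sign}(\theta^i)|\theta^i|^{q-1}/\|\theta\|_q^{q-2}$ and $\nabla\psi(0)=0$.
- $\mathbb E_t$ is the expectation conditioned on all rounds before round $t$.

### 3.2 Update rules

The server holds $y_t$, which [1] also calls $x_t$. Worker $w$ holds $\theta_t^{(w)}$ and $z_t^{(w)}=\nabla\psi(\theta_t^{(w)})$. The initial values are arbitrary and deterministic. In round $t$, the worker samples a gradient $g_t^{(w)}$ at

$$m_t^{(w)}=\tfrac12\big(y_t+z_t^{(w)}\big),$$

the point called $x_{t+1}^{(w)}$ in [1]. It then computes

$$y_{t+1}^{(w)}=m_t^{(w)}+s_t^{(w)},\qquad s_t^{(w)}\in\operatorname*{argmin}_{s\in\mathbb R^d}\ \langle g_t^{(w)},s\rangle+\frac1{2\eta_t}\|Qs\|_1^2, \tag{2}$$

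$$\theta_{t+1}^{(w)}=\theta_t^{(w)}-\alpha_tg_t^{(w)},\qquad z_{t+1}^{(w)}=\nabla\psi\big(\theta_{t+1}^{(w)}\big). \tag{3}$$

The server sets $y_{t+1}=\frac1W\sum_wy_{t+1}^{(w)}$. We write $\bar y_T=\frac1T\sum_{t=1}^Ty_t$. The step sizes chosen in [1] are

$$\eta_t=\frac{\sigma^2}{2L_1d\sqrt t},\qquad \alpha_t=\frac{(p-1)\sigma^2}{L_1\|Q\|_1^2\,d^{(3p-2)/p}\sqrt t}, \tag{4}$$

where $L_1$ is the smoothness constant of Assumption 3 below.

### 3.3 The centers of the two steps

Rule (2) is Eq. (4) of [1], which its Algorithm 3 solves. Rule (3) is its Algorithm 4, with $q$ the dual exponent. These rules have the centers that its Lemmas 4 and 1 use.

The printed Algorithm 1 of [1] instead centers the CER step at $y_t$. It also centers the mirror step at the midpoint, as does Eq. (5) there. For one worker and $p=2$, those versions read

$$y_{t+1}=y_t+s_t, \tag{2$'$}$$

$$z_{t+1}=m_t-2\alpha_tg_t. \tag{3$'$}$$

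The following proposition shows that they must be treated as misprints. It plays no part in the convergence proof.

**Proposition 1.** *Let $W=1$, $p=2$ and $y_1=z_1=0$, and use the step sizes (4). Replace (2) by (2′), or (3) by (3′), or both. In each case there is a least squares problem on which the iterates and stochastic gradients are uniformly bounded, but $\mathbb Ef(\bar y_T)$ does not converge to $\min f$.*

## 4 CONVERGENCE RATE

We list the assumptions, one lemma, and the resulting bound.

### 4.1 Assumptions

As in the analysis of [1], $f$ is convex and differentiable with a minimizer $y_*$, and $\mathbb E_tg_t^{(w)}=\nabla f(m_t^{(w)})$. Write $f_*=f(y_*)$.

**Assumption 1.** *For all $t$ and $w$, $\mathbb E_t\|g_t^{(w)}-\nabla f(m_t^{(w)})\|^2\le G$.*

**Assumption 2.** *For all $t\le T$, $b_t:=\frac1W\sum_w\mathbb EB_p(y_*,z_t^{(w)})\le R$.*

**Assumption 3.** *For all $x$ and $s$, $f(x+s)\le f(x)+\langle\nabla f(x),s\rangle+\frac{L_1}2\|s\|_1^2$.*

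These follow from the assumptions of [1]. There, $\|g_t^{(w)}-\nabla f(y_t)\|^2\le G$ holds surely, which implies Assumption 1 because the mean minimizes the mean squared deviation. The bound $B_p(u,z_t^{(w)})\le R$ assumed there is needed only at $u=y_*$, and only on average.

Put $L=dL_1$. Since $\|s\|_1^2\le d\|s\|^2$, Assumption 3 gives the only form of smoothness we use:

$$f(x+s)\le f(x)+\langle\nabla f(x),s\rangle+\frac L2\|s\|^2. \tag{5}$$

### 4.2 A useful lemma

**Lemma 1.** *Let $z=\nabla\psi(\theta)$ and $z'=\nabla\psi(\theta-v)$. For every $u$,*

$$B_p(u,z')\le B_p(u,z)-\langle v,z-u\rangle+\frac{\|v\|^2}{2(p-1)}.$$

For $p=2$, this is the expansion of a square. The general case is proved in the appendix.

### 4.3 Sublinear convergence rate

**Theorem 1.** *Suppose that Assumptions 1–3 hold. Run (2)–(3) with*

$$0<\eta_t\le\frac{\sigma^2}{2L\sqrt t},\qquad \alpha_t=\frac\alpha{\sqrt t},\qquad 0<\alpha\le\frac{p-1}L.$$

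*Then*

$$\mathbb Ef(\bar y_T)-f_*\le\frac{2\big(f(y_1)-\mathbb Ef(y_{T+1})\big)}T+\frac{2G}{dL_1\sqrt T}+\frac R{\alpha\sqrt T}. \tag{6}$$

The proof is in the appendix. The main theorem of [1] is a special case. We write out the expectation on $f(y_{T+1})$, which is implicit there.

**Corollary 1** ([1, Theorem 1]). *With the step sizes (4),*

$$\mathbb Ef(\bar y_T)-f_*\le\frac{2\big(f(y_1)-\mathbb Ef(y_{T+1})\big)}T+\frac{2G}{L_1\sqrt T}+\frac{2L_1\|Q\|_1^2d^{(3p-2)/p}}{(p-1)\sigma^2}\left(\frac RT+\frac{R\sqrt{T+1}}T\right). \tag{7}$$

*In particular, the error is $O(1/T+1/\sqrt T)$.*

Indeed, (4) is admissible because $\sigma\le\|Q\|_1$ and $d^{(3p-2)/p}\ge d$. The last coefficient in (7) equals $2/\alpha$, so each term of (6) is at most the corresponding term of (7). The first term is at most $2(f(y_1)-f_*)/T$.

**Remark 1.** In [1], the subproblem in (2) is solved by finitely many ADMM iterations. Our proof covers such inexact steps. If each computed $s_t^{(w)}$ merely makes the objective in (2) nonpositive, then (6) holds with $3G$ in place of $2G$.

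## 5 CONCLUSION

The rate of the CER method follows from convexity, a second-order bound on the mirror step, and the fact that the CER step does little harm. This gives a short proof of the bound of [1] with better constants. It also shows that the rate requires neither matched step sizes nor an accurate solution of the CER subproblem.

## APPENDIX

**Proof of Lemma 1.**

The formula for $\nabla\psi$, its analogue for $\nabla\phi$, and $(p-1)(q-1)=1$ give $\|z\|_p=\|\theta\|_q$, $\nabla\phi(z)=\theta$ and $\langle\theta,z\rangle=\|\theta\|_q^2$. Hence

$$B_p(u,z)=\phi(u)-\langle\theta,u\rangle+\psi(\theta).$$

As a function of $\theta$, the right side is $C^1$ with gradient $z-u$. For $\theta\ne0$, its Hessian is

$$(q-1)\operatorname{diag}\left(\frac{|\theta^i|^{q-2}}{\|\theta\|_q^{q-2}}\right)-(q-2)\frac{zz^\top}{\|\theta\|_q^2}\ \preceq\ (q-1)I=\frac I{p-1}.$$

For $v\neq0$, the segment from $\theta$ to $\theta-v$ meets the origin at most once. Integrating twice along it proves the lemma. □

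**Proof of Theorem 1.**

Fix a round $t$ and a worker $w$, and drop these indices from $m,g,s,z$. Put $h=\nabla f(m)$ and $D_t=B_p(y_*,z_t^{(w)})$.

*The CER step.* The objective in (2), evaluated at $\lambda s$, is a quadratic in $\lambda$ that is minimized at $\lambda=1$. Its derivative vanishes there, so

$$\langle g,s\rangle=-\frac{\|Qs\|_1^2}{\eta_t}\le-\frac{\sigma^2\|s\|^2}{\eta_t}\le-2L\sqrt t\,\|s\|^2. \tag{8}$$

Therefore

$$f(y_{t+1}^{(w)})-f(m)\overset{①}{\le}\|g-h\|\,\|s\|-L\sqrt t\,\|s\|^2\overset{②}{\le}\frac{\|g-h\|^2}{4L\sqrt t}. \tag{9}$$

Here ① uses (5) with $h=g+(h-g)$, then (8) and $L/2\le L\sqrt t$. Step ② maximizes over $\|s\|$.

*The midpoint.* Let $v=y_*+h/L$. Then

$$2f(m)+\langle h,y_t+v-2m\rangle\overset{③}{\le}f(y_t)+f(v)\overset{④}{\le}f(y_t)+f_*+\frac{\|h\|^2}{2L}.$$

Here ③ evaluates the tangent plane at $m$ at the points $y_t$ and $v$. Step ④ is (5) at $y_*$, where the gradient vanishes. Since $y_t-2m=-z$, this says

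$$2f(m)\le f(y_t)+f_*+\langle h,z-y_*\rangle-\frac{\|h\|^2}{2L}. \tag{10}$$

*The mirror step.* Apply Lemma 1 to (3) with $u=y_*$, divide by $\alpha_t$, and take $\mathbb E_t$. Since $\mathbb E_t\|g\|^2\le\|h\|^2+G$ and $\alpha_t/(p-1)\le1/(L\sqrt t)$, we get

$$\langle h,z-y_*\rangle\le\frac{D_t-\mathbb E_tD_{t+1}}{\alpha_t}+\frac{\|h\|^2+G}{2L\sqrt t}. \tag{11}$$

*The sum.* Add (10), (11), and twice the conditional expectation of (9). The total coefficient of $\|h\|^2$ is nonpositive, so

$$2\,\mathbb E_tf(y_{t+1}^{(w)})\le f(y_t)+f_*+\frac G{L\sqrt t}+\frac{D_t-\mathbb E_tD_{t+1}}{\alpha_t}.$$

Average over the workers, use the convexity of $f$, and take expectations. With $e_t=\mathbb Ef(y_t)-f_*$, the result is

$$2e_{t+1}+\frac{b_{t+1}}{\alpha_t}\le e_t+\frac{b_t}{\alpha_t}+\frac G{L\sqrt t}. \tag{12}$$

All terms are nonnegative, and hence finite by induction. Summing (12) over $t\le T$ gives

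$$\begin{aligned}\sum_{t=1}^Te_t&\le2(e_1-e_{T+1})+\frac GL\sum_{t=1}^T\frac1{\sqrt t}+\frac1\alpha\sum_{t=1}^T\big(\sqrt t-\sqrt{t-1}\big)b_t\\&\le2(e_1-e_{T+1})+\frac{2G\sqrt T}L+\frac{R\sqrt T}\alpha.\end{aligned}$$

Dividing by $T$ and applying Jensen's inequality proves (6). □

**Proof of Remark 1.**

A nonpositive objective gives $\langle g,s\rangle\le-L\sqrt t\,\|s\|^2$ in place of (8). Then (9) holds with the final bound $\|g-h\|^2/(2L\sqrt t)$. Thus $G$ becomes $3G/2$ in (12), and the rest is unchanged. □

**Proof of Proposition 1.**

All three examples satisfy Assumption 3 with $L_1=1$.

*Rules (2′) and (3).* Take $d=1$ and $f(x)=\frac12(x-1)^2$, with exact gradients. Then $\alpha_t=2\eta_t=1/\sqrt t$, so $z_t=2y_t$ and $m_t=\frac32y_t$. It follows that $m_{t+1}-1=(1-\frac3{4\sqrt t})(m_t-1)$. Hence $m_t\to1$ and $y_t\to\frac23\ne y_*$.

In the other two cases take $d=2$, so that $\eta_t=4\alpha_t\le\frac14$. The convex conjugate of $\frac12\|Q\cdot\|_1^2$ is

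$$N(\xi,\zeta)=\tfrac12\max\{|\xi|,|\xi+\zeta|\}^2.$$

Thus $s_t=-\eta_tn_t$ with $n_t\in\partial N(g_t)$. In particular, $\langle n_t,g_t\rangle\ge0$ and $\|n_t\|\le2\|g_t\|$.

*Rules (2′) and (3′).* Let $a$ be uniform on $\{\frac12,1\}$, and let $F(x;a)=\frac12(\langle(1,-a),x\rangle+a)^2$. Put $r_t=\langle(1,-a),m_t\rangle+a$. Then $g_t=r_t(1,-a)$ and $n_t=(r_t,0)$. So $y_t=(c_t,0)$ for every $t$, and $f(\bar y_T)\ge\frac1{32}$, whereas $f(0,1)=0$.

To check boundedness, put $\delta_t=z_t-y_t$. The updates are

$$c_{t+1}=(1-\eta_t)c_t-\eta_t(r_t-c_t),\qquad \delta_{t+1}=\tfrac12\delta_t+\tfrac12\eta_tr_t(1,a).$$

If $|c_t|\le2$ and $\|\delta_t\|_\infty\le1$, then $|r_t-c_t|\le2$ and $|r_t|\le4$. Both bounds therefore hold at $t+1$, and so for all $t$.

*Rules (2) and (3′).* Let $a$ be uniform on $\{(1,-1),(0,2),(-1,-1)\}$, and let $F(x;a)=\frac12\|x+a\|^2$. Then $y_*=0$, $g_t=m_t+a$, and

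$$m_{t+1}=m_t-\alpha_t(g_t+2n_t).$$

Using $\|a\|\le2$ and $\|g_t+2n_t\|\le5\|g_t\|$, we obtain

$$\|m_{t+1}\|^2\le\|m_t\|^2-\alpha_t\big((2-25\alpha_t)\|g_t\|^2-20\|g_t\|\big).$$

Since $\alpha_t\le\frac1{16}$, the norm decreases outside a fixed ball. Steps taken from inside the ball are bounded, so all iterates are uniformly bounded.

The recursion is stochastic subgradient descent on the $1$-strongly convex function

$$H(m)=\mathbb E_a\big[\tfrac12\|m+a\|^2+2N(m+a)\big].$$

Its minimizer $m_*$ is nonzero, because $\nabla H(0)=\frac23[(1,0)+(2,2)-(2,2)]\ne0$. Strong convexity and boundedness give

$$\mathbb E\|m_{t+1}-m_*\|^2\le(1-2\alpha_t)\,\mathbb E\|m_t-m_*\|^2+O(\alpha_t^2).$$

As $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$, both $m_t$ and $y_{t+1}=m_t+O(\eta_t)$ converge to $m_*$ in mean square. Hence $\mathbb Ef(\bar y_T)-f_*\to\frac12\|m_*\|^2>0$. □

## REFERENCES

[1] Yawei Zhao, Qian Zhao, Shixiong Wang, En Zhu, Xinwang Liu, Lailong Luo, and Jianping Yin. 2020. Distributed Optimization with the Communication Efficient Regularizer. Manuscript, April 2020.

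[2] Zeyuan Allen-Zhu and Lorenzo Orecchia. 2017. Linear Coupling: An Ultimate Unification of Gradient and Mirror Descent. In *Proceedings of ITCS'17*. arXiv:1407.1537.

[3] Chaobing Song, Shaobo Cui, Yong Jiang, and Shu-Tao Xia. 2017. Accelerated Stochastic Greedy Coordinate Descent by Soft Thresholding Projection onto Simplex. In *Proceedings of NIPS'17*. 4838–4847.

[4] Othmane Sebbouh, Robert M. Gower, and Aaron Defazio. 2021. Almost Sure Convergence Rates for Stochastic Gradient Descent and Stochastic Heavy Ball. In *Proceedings of COLT'21*. arXiv:2006.07867.

[5] Pooria Joulani, Anant Raj, András György, and Csaba Szepesvári. 2020. A Simpler Approach to Accelerated Optimization: Iterative Averaging Meets Optimism. In *Proceedings of ICML'20*. 4984–4993.

[6] Aaron Defazio, Konstantin Mishchenko, Parameswaran Raman, Hao-Jun Michael Shi, and Lin Xiao. 2025. Smoothing DiLoCo with Primal Averaging for Faster Training of LLMs. arXiv:2512.17131.

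[7] Yurii Nesterov. 2004. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer.

[8] Adam J. Grove, Nick Littlestone, and Dale Schuurmans. 2001. General Convergence Results for Linear Discriminant Updates. *Machine Learning* 43, 173–210.

[9] Martin Zinkevich. 2003. Online Convex Programming and Generalized Infinitesimal Gradient Ascent. In *Proceedings of ICML'03*. 928–936.

[10] Sai Praneeth Karimireddy, Quentin Rebjock, Sebastian U. Stich, and Martin Jaggi. 2019. Error Feedback Fixes SignSGD and Other Gradient Compression Schemes. In *Proceedings of ICML'19*.
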